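\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{conjecture}[theorem]{Conjecture}
\newenvironment{proof}{\noindent{\bf Proof:} }{\hspace*{\fill}$\Box$\medskip}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\bbC}{\mathbb{C}}

\title{On Learning Quantum Generators: Two Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Juba proved that the output distribution of a finite-state quantum source can
be learned from polynomially many samples, but not in polynomial time unless
noisy parities can. We give simpler proofs of both theorems at full strength.
For the sample bound, we round the entries of the unitary without trying to
keep it unitary. For the hardness result, we build the source from two qubits
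and a clock, so that it is unitary by construction and its output can be read
off from two equations.
\end{abstract}

\section{Introduction}
The {\em Quantum Generators} of Wiesner and Crutchfield~\cite{wc08} are quantum
counterparts of hidden Markov models: a fixed unitary alternates with a fixed
measurement, and an observer sees only the outcomes. Juba~\cite{juba09} asked
whether the observer can learn the distribution of these outcomes. He showed
that polynomially many samples carry enough information, and that extracting it
is at least as hard as learning parities with noise.

We reprove the first result in Section~\ref{samples}, dispensing with the
Solovay--Kitaev theorem and with all estimates of conditional probabilities.
We reprove the second in Section~\ref{hardness}, with the same number of states
as in~\cite{juba09}, but with two transition rules in place of four and no
calculation to establish unitarity. The original proofs are the only earlier
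ones we know of for this model, and we keep their overall strategy. The
appendices contain the complete arguments, which quote only the inequalities of
Hoeffding and Pinsker.

\section{Preliminaries}
The models below are those of~\cite{juba09}. Logarithms are natural, and
$\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.

\subsection{Quantum Generators}
As in~\cite{juba09}, the output alphabet is always $\{0,1\}$.

\begin{definition}[Quantum Generator~\cite{wc08}]
A {\em $k$-state Quantum Generator} consists of a unit vector
$\ket{\psi_0}\in\bbC^k$, a $k\times k$ unitary $U$, and a {\em measurement} $M$
that labels each standard basis vector with a bit. Write $M_c$ for the
projection onto the coordinates labeled $c$. Starting from $\ket{\psi_0}$, the
generator repeats the following step: in state $\ket{\psi}$, it prints $c$ with
probability $\|M_cU\ket{\psi}\|^2$ and moves to the normalization of
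$M_cU\ket{\psi}$. Its first $n$ bits therefore have the distribution
\[
P(x)=\|M_{x_n}U\cdots M_{x_1}U\ket{\psi_0}\|^2 .
\]
\end{definition}

\subsection{Models of learning}
Distributions are to be learned with an evaluator, in the sense of Kearns et
al.~\cite{kmrrss94}. Error is measured by
$KL(P\|Q)=\sum_xP(x)\log(P(x)/Q(x))$.

\begin{definition}[Learning under the KL-divergence]
A learner receives $n$, $k$, parameters $\varepsilon,\delta\in(0,1)$, and
independent samples from the $n$-bit distribution $P$ of an unknown $k$-state
Quantum Generator. With probability at least $1-\delta$, it must return a
circuit that computes the probabilities $E(x)$ of a distribution $E$ on
$\{0,1\}^n$ with $KL(P\|E)<\varepsilon$.
\end{definition}
Such learning is called {\em improper} because $E$ need not come from a Quantum
Generator. The hardness assumption concerns a different task.

\begin{definition}[Learning noisy parities]
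For $s\in\{0,1\}^n$, let $f_s(x)=s_1x_1\oplus\cdots\oplus s_nx_n$. An
{\em example of $f_s$ with noise rate $\eta$} is a pair $(x,f_s(x)\oplus e)$,
where $x\in\{0,1\}^n$ is uniform and $e$ is an independent bit with
$\Pr[e=1]=\eta$. Given $n,\varepsilon,\delta$ and independent examples of an
unknown $f_s$, a learner must return, with probability at least $1-\delta$, a
circuit $g$ with $\Pr_x[g(x)\neq f_s(x)]<\varepsilon$.
\end{definition}

\section{Improper PAC-learnability}\label{samples}
Abe and Warmuth~\cite{aw92} bounded the sample complexity of probabilistic
automata by maximizing likelihood over a finite list of candidates. The list
must be of at most exponential size, must contain a good approximation to the
target, and must avoid extremely small probabilities. To obtain such a list for
Quantum Generators, Juba approximates $U$ by a circuit using the
Solovay--Kitaev theorem, and then moves each conditional probability away from
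$0$ and $1$. The second step requires a recursive repair of histories that have
probability zero.

An improper learner can skip both steps. The formula for $P(x)$ makes sense for
any matrix, so we just round the entries of $U$ and $\ket{\psi_0}$. Polynomially
many bits of precision keep the error in every $P(x)$ below a number $\gamma$
much smaller than $2^{-n}$. We then add $\gamma$ to every value and normalize.
Smoothing by a fixed distribution is a standard device (see,
e.g.,~\cite{pg06}). Here it also turns the approximation into an {\em upper
bound} on $P$, so the divergence is at most the logarithm of the normalizing
constant. This gives Theorem~3 of~\cite{juba09} with an explicit polynomial:

\begin{theorem}\label{thm-samples}
The $n$-bit distributions of $k$-state Quantum Generators can be learned under
the KL-divergence from
\[
O\left(\frac{(n+\log\frac1\varepsilon)^2}{\varepsilon^2}
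\left(k^2\Bigl(n+\log\frac k\varepsilon\Bigr)+\log\frac1\delta\right)\right)
\]
samples, with an evaluator of size polynomial in $n$, $k$ and
$\log\frac1\varepsilon$.
\end{theorem}
Appendix~\ref{samples-proof} contains the proof.

\section{Computational hardness}\label{hardness}
We make the same assumption as~\cite{juba09}.

\begin{conjecture}[Noisy Parity Learning]\label{lpn}
For some constant $\eta\in(0,1/2)$, parities with noise rate $\eta$ cannot be
learned in time polynomial in $n$, $\frac1\varepsilon$ and $\frac1\delta$.
\end{conjecture}

Kearns et al.~\cite{kmrrss94} observed that a small probabilistic automaton can
print a noisy example by remembering its position and the parity so far. They
deduced that such automata are hard to learn, and Mossel and Roch~\cite{mr06}
carried the argument over to hidden Markov models. The remaining difficulty in
the quantum case is to make the automaton unitary. Juba does this by listing the
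entries of a matrix in four cases and a measurement in three. He verifies
unitarity by expanding a norm into real and imaginary parts, and identifies the
output by two inductions.

We instead have the generator run the following program, starting with $a=0$.
\begin{quote}
Repeat forever:
\begin{enumerate}
\item For $j=1,\ldots,n$: print a fresh fair bit $c$, and replace $a$ by
$a\oplus s_jc$.
\item Flip $a$ with probability $\eta$, and print $a$.
\end{enumerate}
\end{quote}
The first round prints a noisy example of $f_s$. Two choices make the program
easy to run on a Quantum Generator. First, the coin $c$ gets a qubit of its own,
which never needs erasing, since a Hadamard gate turns either basis state into a
fair coin. Second, $a$ is never reset. Later rounds then print running sums of
the labels, which serve a reduction just as well as the labels do. With nothing
to erase, each instruction consists of standard gates and a measurement.

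The ingredients are familiar. A quantum walk whose coin is measured at every
step is a classical random walk~\cite{bca03,ks05}, and the use of a clock to
schedule gates goes back to Feynman~\cite{feynman86}. Hinsche et
al.~\cite{hinsche23} generate noisy parities with Hadamard gates, controlled-NOT
gates and a rotation of the label qubit. Their circuit has a qubit for every
output bit, hence exponentially many basis states; ours can be seen as that
circuit with one qubit reused for all of $x$. We obtain Theorem~5
of~\cite{juba09}:

\begin{theorem}\label{thm-hard}
If Conjecture~\ref{lpn} holds, then the $n$-bit distributions of $k$-state
Quantum Generators cannot be learned under the KL-divergence in time polynomial
in $n$, $k$, $\frac1\varepsilon$ and $\log\frac1\delta$. This remains true when
$k=4n$ and the start state is a basis state.
\end{theorem}
Appendix~\ref{hardness-proof} contains the proof. It also recovers Juba's
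extension to learners that observe one long run.

\appendix

\section{Proof of improper PAC-learnability}\label{samples-proof}
Decreasing $\varepsilon$ by at most a factor of two, assume that $1/\varepsilon$
is an integer. Put
\[
\gamma=\frac{\varepsilon}{2^{n+3}},\qquad h=\frac{\gamma}{4k(n+1)}.
\]
Let $\Theta$ be the set of triples $\theta=(\ket{\phi},V,M)$, where $M$ is a
measurement and the entries of $\ket{\phi}\in\bbC^k$ and $V\in\bbC^{k\times k}$
have real and imaginary parts in $h\mathbb{Z}\cap[-1,1]$. Thus
$|\Theta|=2^k(1+2/h)^{2k^2+2k}$. Each triple defines a distribution $Q_\theta$
on $\{0,1\}^n$ by
\[
p_\theta(x)=\|M_{x_n}V\cdots M_{x_1}V\ket{\phi}\|^2,\qquad
w_\theta(x)=\min\{1,p_\theta(x)+\gamma\},\qquad
Q_\theta(x)=\frac{w_\theta(x)}{Z_\theta},
\]
where $Z_\theta=\sum_xw_\theta(x)$. Let $P$ be the target distribution.

\begin{claim}\label{approx}
Some $\theta\in\Theta$ satisfies $KL(P\|Q_\theta)\leq\varepsilon/4$.
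\end{claim}
\begin{proof}
Keep the target's measurement, and round its $\ket{\psi_0}$ and $U$ entrywise to
the nearest grid points. Each entry moves by at most $h$, so $\ket{\psi_0}$ and
$U$ move by at most $kh$ in norm. Now
\[
P(x)=\bra{\psi_0}(M_{x_1}U)^\dagger\cdots(M_{x_n}U)^\dagger
(M_{x_n}U)\cdots(M_{x_1}U)\ket{\psi_0}
\]
is a product of $2n+2$ factors of norm at most $1$, and rounding adds to each
an error of norm at most $kh$. Multiplying out,
\[
|p_\theta(x)-P(x)|\leq(1+kh)^{2n+2}-1\leq e^{\gamma/2}-1\leq\gamma .
\]
Hence $P\leq w_\theta\leq P+2\gamma$. The first inequality gives
$P/Q_\theta\leq Z_\theta$ and the second gives $Z_\theta\leq1+\varepsilon/4$, so
$KL(P\|Q_\theta)\leq\log Z_\theta\leq\varepsilon/4$.
\end{proof}

Given $m$ samples, the learner returns a $Q_\theta$ of maximum likelihood, that
is, one minimizing the sample mean of the loss $\log(1/Q_\theta(x))$. Since
$\gamma\leq w_\theta\leq1$, this loss lies in $[0,B]$ for $B=\log(2^n/\gamma)$.
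Hoeffding's inequality~\cite{hoeffding63} says that the mean of $m$ independent
$[0,B]$-valued variables differs from its expectation by more than $t$ with
probability at most $2e^{-2mt^2/B^2}$. Take
\[
m=\left\lceil\frac{8B^2}{\varepsilon^2}\log\frac{2|\Theta|}{\delta}\right\rceil,
\]
which is within the stated bound. By a union bound, with probability at least
$1-\delta$ all $|\Theta|$ sample means are within $\varepsilon/4$ of their
expectations. The learner's choice then has expected loss within $\varepsilon/2$
of the least possible. Expected loss equals $KL(P\|Q_\theta)$ plus the entropy
of $P$, so by Claim~\ref{approx} its divergence is at most $3\varepsilon/4$.

Finally, $w_\theta(x)$ is an integer multiple of $h^{2n+2}$, computable exactly
from $n$ matrix-vector products, and $Z_\theta\leq 2^n$ is also such a multiple.
With $\theta$ and $Z_\theta$ hard-wired, a circuit of the stated size outputs
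$Q_\theta(x)$ as an exact fraction.\footnote{If binary expansions are required,
truncate each value with error at most $e^{-B}\varepsilon/8$ and give the
leftover mass, also hard-wired, to $0^n$. The divergence grows by at most
$-\log(1-\varepsilon/8)<\varepsilon/4$.}
This proves Theorem~\ref{thm-samples}.

\section{Proof of computational hardness}\label{hardness-proof}
Let $\eta$ be the constant of Conjecture~\ref{lpn}, fix $s\in\{0,1\}^n$, and let
$P_s$ be the distribution on $\{0,1\}^{n+1}$ of a noisy example of $f_s$.

\paragraph{Construction:}
The $4(n+1)$ basis states are $\ket{j,a,b}$, where $j\in\mathbb{Z}_{n+1}$ is a
clock and $a,b$ are bits. On the two qubits we use the controlled-NOT gate
$C\ket{a,b}=\ket{a\oplus b,b}$ and the reflections
\[
R_p=\begin{pmatrix}\sqrt{1-p}&\sqrt p\\ \sqrt p&-\sqrt{1-p}\end{pmatrix},
\]
of which $R_{1/2}$ is the Hadamard gate. The map $U$ advances the clock and
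then, if the clock shows $j$, applies $G_j$ to the qubits, where
\[
G_j=C^{s_j}(I\otimes R_{1/2})\quad(1\leq j\leq n),\qquad G_0=R_\eta\otimes I .
\]
It is unitary, being a permutation followed by a block-diagonal unitary.

\paragraph{Measurement and start state:}
Label $\ket{j,a,b}$ with $b$ if $j\neq0$ and with $a$ if $j=0$. Start in
$\ket{0,0,0}$.

\paragraph{Correctness:}
It is enough to follow the generator on basis states.

\begin{claim}\label{runs}
The generator's output is distributed as that of the program in
Section~\ref{hardness}. In particular, its first $n+1$ bits have distribution
$P_s$.
\end{claim}
\begin{proof}
By the definition of $U$,
\begin{align*}
U\ket{j-1,a,b}&=\tfrac1{\sqrt2}\,\ket{j,a,0}\pm
\tfrac1{\sqrt2}\,\ket{j,a\oplus s_j,1}\qquad(1\leq j\leq n),\\
U\ket{n,a,b}&=\pm\sqrt{1-\eta}\,\ket{0,a,b}+\sqrt\eta\,\ket{0,a\oplus1,b}.
\end{align*}
In each line the two terms have different labels. The measurement therefore
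selects one of them, with probability its squared coefficient, and leaves a
basis state up to an irrelevant sign. So, whatever the past, the first line
prints a fair bit $c$ and adds $s_jc$ to $a$, while the second flips $a$ with
probability $\eta$ and prints it. These are the two instructions of the program.
\end{proof}

\paragraph{From an evaluator to the parity:}
Suppose that Quantum Generators could be learned in polynomial time. Put
$\beta=\frac12-\eta$, and give the learner noisy examples of $f_s$, with length
$n+1$, $k=4(n+1)$, accuracy $(\beta\varepsilon)^2/2$ and confidence parameter
$\delta$. By Claim~\ref{runs} this is a valid input. Pinsker's
inequality~\cite[Lemma~11.6.1]{ct06} states that
$\|P-Q\|_1\leq\sqrt{2KL(P\|Q)}$ for all distributions $P,Q$. So with probability
at least $1-\delta$ we obtain an evaluator $E$ with
$\|P_s-E\|_1<\beta\varepsilon$.

The number $2^nP_s(x,1)$ is $\frac12+\beta$ if $f_s(x)=1$ and $\frac12-\beta$
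otherwise. Let $g(x)=1$ exactly when $2^nE(x,1)>\frac12$. Every $x$ with
$g(x)\neq f_s(x)$ contributes at least $\beta2^{-n}$ to $\|P_s-E\|_1$, so there
are fewer than $\varepsilon2^n$ such $x$. We have learned $f_s$ in polynomial
time, contrary to Conjecture~\ref{lpn}. This proves Theorem~\ref{thm-hard}.

\paragraph{Learning from one long run:}
Round $t$ of the program prints $(x^{(t)},y_1\oplus\cdots\oplus y_t)$, where the
pairs $(x^{(t)},y_t)$ are independent noisy examples of $f_s$. The reduction can
form these sums without knowing $s$, so Theorem~\ref{thm-hard} also holds for
learners that observe a single run.

The generator in~\cite{juba09} has the further property that its rounds are
themselves independent examples when $s\neq0$. To get this too, let $i$ be the
first index with $s_i=1$, replace $G_i$ by $R_{1/2}\otimes I$, and label
$\ket{i,a,b}$ with $a$. As in Claim~\ref{runs}, step $i$ now flips $a$ with
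probability $\frac12$ and prints it. This sets $a$ equal to a fresh fair bit
$x_i$, so each round has distribution $P_s$ independently of the earlier ones.

\end{document}
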